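# The Limits of Sentence Selection for Autoregressive Fine-Tuning: An Exponential Worst-Case Lower Bound for Unweighted Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

FisherSFT (Deb et al., 2025) chooses $n$ sentences by optimal design, fits a softmax layer to them, and comes with a bound of order $1/\sqrt n$ on the maximum prediction error. We ask how well the best possible choice of sentences can do when each feature vector depends on the preceding tokens. For $L$ tokens and sentences of length $M$, we construct a well-specified model with two features in which every unweighted selection of at most $L^M/24$ sentences has maximum prediction error at least $1/16$. This holds for minimum-norm maximum likelihood and for every ridge penalty, even if the selector knows the true parameter and writes the sentences itself. For fixed dimension $d\ge2$ and leverage at most $\Lambda$, where $\Lambda\ge48$, the worst-case maximum likelihood error of the best selection, truncated at one, is $\Theta(\min\{1,L^{3/2}\Lambda/n\})$. The required budget is thus linear in the leverage, as for uniform sampling. Finally, every model can be given $L-1$ extra features, with true weight zero, that sharply limit the information gain of any selection whose unconstrained fit is accurate.

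## 1 Introduction

*Supervised fine-tuning (SFT)* adapts a language model by maximizing the likelihood of training sentences. Its cost grows with the number of sentences, which motivates training on a small, well-chosen subset. Deb et al. (2025) treat this choice as an optimal design problem. They view the last layer as a multinomial logistic regression on $d$-dimensional token features, and greedily maximize the log determinant of the design matrix. Their Theorem 4.3 bounds the maximum prediction error by $\tilde O(MLd\sqrt{\kappa/n})$, where $\kappa$ measures the diversity of the dataset.

The attraction of this bound is that it does not depend on how rare the informative sentences are. Uniform sampling must wait for them, so its guarantee involves the *leverage* $\Lambda$ of the data distribution. Optimal design removes $\Lambda$ by oversampling rare inputs.

In an autoregressive model, however, a rare input is a rare prefix, and the tokens of that prefix are also training labels. Oversampling the prefix teaches the model that it is common. It is well known that selecting on labels causes bias (Fithian & Hastie, 2014). But a selector that sees the labels can also make their errors cancel, and can then be far better than random sampling (Ma et al., 2018). One might therefore hope that some other rule achieves the bound of FisherSFT, or improves it. We show that in the worst case no rule does.

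The closest lower bounds that we know concern least squares on datasets with adversarial labels (Hanneke et al., 2025; Borodow, 2026). Our model is well specified, and every possible sentence is available to the selector. We review prior work in Appendix A.

Our results are as follows.

**(1)** In Section 3, we give a model with $d=2$ in which any unweighted selection needs more than $L^M/24$ sentences to bring the maximum prediction error of the fit below $1/16$. Only $L^M$ distinct sentences exist. It follows that the guarantee of FisherSFT does not hold for datasets sampled from a general autoregressive model, and that changing the selection rule cannot restore it.

**(2)** In Section 4, we show that the optimal worst-case error, truncated at one, is $\Theta(\min\{1,L^{3/2}\Lambda/n\})$ for fixed $d\ge2$ and $\Lambda\geq48$. Selection improves the rate from $1/\sqrt n$ to $1/n$, but cannot remove $\Lambda$. It does remove $\Lambda$ when the features do not depend on the tokens.

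**(3)** In Section 5, we show that the obstruction is not tied to one data distribution. Any model can be extended by $L-1$ features, without changing its sentence distribution, so that a selection whose unconstrained fit has error at most $\varepsilon\le1/10$ gains at most $d\log4+8\varepsilon d\log(\Lambda/d)$ in log determinant. Without the extension, the gain can be $d\log(\Lambda/d)$ at zero error.

## 2 Problem Formulation

A sentence is a sequence $y\in[L]^M$, where $L\ge2$. We write $y_{<j}$ for its first $j-1$ tokens. A *feature map* assigns to each prefix $h$ a vector $x(h)\in\mathbb R^d$ with $\|x(h)\|_2\le1$, and we assume that these vectors span $\mathbb R^d$. For $\Theta=(\theta_\ell)_{\ell\in[L]}\in\mathbb R^{d\times L}$, the next token has distribution

$$p(\cdot\mid h;\Theta)=\operatorname{softmax}\big(\Theta^\top x(h)\big).$$

We use the parameter set of Deb et al. (2025),

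$$\mathcal B=\{\Theta:\ \|\theta_\ell\|_2\le1\text{ for all }\ell,\ \ \Theta\mathbf 1=0\}.$$

A *model* is a feature map together with a true parameter $\Theta_*\in\mathcal B$. Its sentence distribution is $P_*$, with expectation $\mathbb E_*$. The loss of a sentence is $\psi_y(\Theta)=-\sum_{j=1}^M\log p(y_j\mid y_{<j};\Theta)$.

**Objective:** A *selection* $\mathcal S$ is any nonempty finite multiset of sentences. It may depend on $\Theta_*$, so our lower bounds cover every algorithm that chooses sentences from a dataset. For $\lambda\ge0$, the learner computes

$$\hat\Theta_{\mathcal S,\lambda}=\operatorname*{argmin}_{\Theta\in\mathcal B}\ \sum_{y\in\mathcal S}\psi_y(\Theta)+\frac\lambda2\|\Theta\|_F^2. \tag{1}$$

Ties are broken by minimum Frobenius norm, so parameters on which the loss does not depend stay at zero. The *maximum likelihood estimate (MLE)* is $\hat\Theta_{\mathcal S}=\hat\Theta_{\mathcal S,0}$. The selector wants a small *maximum prediction error*

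$$\mathcal E(\Theta)=\max_{y\in[L]^M}\sum_{j=1}^M\big\|(\Theta-\Theta_*)^\top x(y_{<j})\big\|_2 .$$

The design matrix of uniform sampling and the *leverage* of the model are

$$\Sigma=\mathbb E_*\sum_{j=1}^Mx(y_{<j})x(y_{<j})^\top,\qquad \Lambda=\max_y\Big(\sum_{j=1}^M\|x(y_{<j})\|_{\Sigma^{-1}}\Big)^2. \tag{2}$$

Thus $\sqrt\Lambda$ is "term II" in the error decomposition of Deb et al. (2025), evaluated at the per-sentence design matrix of uniform sampling.

## 3 Lower Bound

Our main result is the following.

**Theorem 3.1.** *Let $L\ge2$, and let $r$ be an integer with $1\le r\le M/2$. There is a model with $d=2$ such that, for every selection $\mathcal S$ and every $\lambda\ge0$,*

$$|\mathcal S|\le\frac{L^{M-2r+2}}{24}\quad\Longrightarrow\quad\mathcal E(\hat\Theta_{\mathcal S,\lambda})\ge\frac r{16}.$$

With $r=1$, the error is at least $1/16$ up to budget $L^M/24$. With $r=\lceil M/4\rceil$, it is at least $M/64$ up to budget $L^{M/2}/24$.

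### 3.1 Construction

The model is a combination lock. The second feature appears only after a rare prefix, so a useful selection must contain that prefix. The first feature detects whether the prefix has been oversampled.

The difficulty is that the selector can add sentences that follow the prefix partway, in the hope of cancelling the bias. We prevent this by letting the first feature grow along the prefix at a rate that makes its likelihood equation telescope.

Fix integers $m,r\ge1$, and set $k=m+r-1$ and $M=k+r$. Fix a nonempty set of tokens $G\subset[L]$ with $\beta=|G|/L\le1/2$. Let $q(a)=\beta e^{a/8}$, and define

$$a_m=\dots=a_k=1,\qquad a_{j-1}=a_j\,q(a_j)\quad\text{for }j=m,\dots,1 .$$

Since $q(a)\le2/3$ on $[0,1]$,

$$\sum_{j=1}^ma_j\le3,\qquad a_0=\beta^m\exp\Big(\frac18\sum_{j=1}^ma_j\Big)\le\frac32\beta^m. \tag{3}$$

Call a sentence *open* if its first $k$ tokens lie in $G$. The features are

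$$x(y_{<j})=\begin{cases}(a_j,0)^\top&\text{if }j\le k\text{ and }y_1,\dots,y_{j-1}\in G,\\ (0,1)^\top&\text{if }j>k\text{ and }y\text{ is open},\\ (0,0)^\top&\text{otherwise.}\end{cases}$$

Let $v=(1,-1,1,-1,\dots)\in\mathbb R^L$, with last entry $0$ if $L$ is odd. The first row of $\Theta_*$ is $0$ and the second is $\tau v$, where $0<\tau\le1/2$. Then $\Theta_*\in\mathcal B$, and the first $k$ tokens are independent and uniform under $P_*$.

Given a selection, let $c_\ell$ count the occurrences of token $\ell$ in the last $r$ positions of its open sentences, and let $T=\sum_\ell c_\ell$. The next lemma says that an accurate fit forces $T$ to be small.

**Lemma 3.2.** *Let $u$ and $w$ be the two rows of $\hat\Theta_{\mathcal S,\lambda}$, and suppose that $\mathcal E(\hat\Theta_{\mathcal S,\lambda})<r/16$. Then:*

*(a) $\|u\|_2+\|w-\tau v\|_2\le\mathcal E(\hat\Theta_{\mathcal S,\lambda})/r<1/16$, and $w=0$ if $T=0$.*

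*(b) $c_\ell=T\operatorname{softmax}(w)_\ell+\lambda w_\ell$ for all $\ell\in[L]$.*

*(c) $T/3\le\frac32\beta^m|\mathcal S|+\lambda\sum_{\ell\in G}u_\ell$.*

We prove the lemma in Section 3.4.

### 3.2 Proof of Theorem 3.1

Take $G=\{1\}$, $\tau=1/2$ and $m=M-2r+1$. Suppose that $\mathcal E(\hat\Theta_{\mathcal S,\lambda})<r/16$.

By Lemma 3.2(a), $w_\ell>7/16$ for each of the $\lfloor L/2\rfloor$ tokens with $v_\ell=1$. In particular $w\neq0$, so $T>0$. For these tokens, part (b) gives $c_\ell>7\lambda/16\geq0$. The counts are integers and sum to $T$, so

$$T\ge\lfloor L/2\rfloor\ge L/3,\qquad\lambda\le16T/7.$$

Since $u_1<1/16$, we have $\lambda u_1\le T/7$. Part (c) now yields

$$|\mathcal S|\ \ge\ \frac23L^m\Big(\frac13-\frac17\Big)T\ \ge\ \frac8{189}L^{m+1}\ >\ \frac{L^{M-2r+2}}{24}.\qquad\blacksquare$$

### 3.3 Consequence for FisherSFT

Take the model of Theorem 3.1 with $L=2$, $r=1$ and $M\ge5$, and let $n=\lfloor2^M/24\rfloor$. Draw a dataset of $N$ independent sentences from $P_*$. As $N\to\infty$, with probability tending to one it contains at least $n$ copies of every sentence.

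On this event, an unused copy of every sentence is available at each greedy step. Hence the diversity assumption of Deb et al. (2025) holds with $\kappa=1$, for the value $\sigma_0=1$ used by their algorithm. Their boundedness assumption holds by construction. Their error, a maximum over the dataset, equals $\mathcal E$.

At fixed confidence, their Theorem 4.3 would bound this error by $O(M\sqrt{\log(nM)/n})$, which tends to zero as $M$ grows. By Theorem 3.1, it is at least $1/16$. Their theorem therefore does not hold when the features may depend on the preceding tokens. The step that fails is their gradient bound (Lemma 4.6), which treats the residuals of the selected tokens as having mean zero. This objection does not apply if the features are fixed in advance and the tokens are drawn independently of the selection.

### 3.4 Proof of Lemma 3.2

An open sentence has $r$ positions with feature $(1,0)^\top$ and $r$ positions with feature $(0,1)^\top$. This gives the inequality in (a). If $T=0$, the loss does not depend on the second row. Setting that row to zero preserves membership in $\mathcal B$ and does not increase the objective, so the minimum-norm minimizer has $w=0$.

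By (a), every column of $\hat\Theta_{\mathcal S,\lambda}$ has norm below $9/16$, so the norm constraints are inactive. The gradient of the objective in (1) lies in the subspace $\{\Theta\mathbf 1=0\}$ (Appendix B), and hence it vanishes:

$$\sum_{y\in\mathcal S}\sum_{j=1}^Mx(y_{<j})\big(e_{y_j}-p(\cdot\mid y_{<j};\hat\Theta_{\mathcal S,\lambda})\big)^\top=\lambda\hat\Theta_{\mathcal S,\lambda}. \tag{4}$$

The second row of (4) is (b).

For (c), let $N_j$ be the number of selected sentences whose first $j$ tokens lie in $G$. Then $|\mathcal S|=N_0\ge\dots\ge N_k$ and $T=rN_k$. Sum the first row of (4) over $\ell\in G$ to get

$$\sum_{j=1}^ka_j(N_j-\pi_jN_{j-1})=\lambda\sum_{\ell\in G}u_\ell,\qquad\pi_j=\sum_{\ell\in G}\operatorname{softmax}(a_ju)_\ell .$$

Since $\|u\|_\infty\le1/16$, we have $\pi_j\le q(a_j)$. Thus $a_j\pi_j\le a_{j-1}$ for $j\le m$, and $\pi_j\le2/3$ for $j>m$. It follows that

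$$\begin{aligned}\lambda\sum_{\ell\in G}u_\ell&\ge\sum_{j=1}^m(a_jN_j-a_{j-1}N_{j-1})+\sum_{j=m+1}^k\Big(N_j-\frac23N_{j-1}\Big)\\&=N_k+\frac13\sum_{j=m}^{k-1}N_j-a_0N_0\ \ge\ \frac T3-a_0|\mathcal S|.\end{aligned}$$

Now (3) gives (c). $\blacksquare$

The same proof applies when (1) is minimized over the whole subspace $\{\Theta\mathbf 1=0\}$. Our lower bounds therefore also cover the estimate without norm constraints, whenever it exists.

## 4 Error Bound

We now determine the error of the best selection in terms of the leverage. Define

$$\mathcal R(n)=\sup_{\text{models}}\ \min_{|\mathcal S|\le n}\ \min\{1,\mathcal E(\hat\Theta_{\mathcal S})\}.$$

The supremum ranges over models with $L$ tokens, dimension at most $d$, leverage at most $\Lambda_0$, and any sentence length.

**Theorem 4.1.** *For all $L\ge2$, $d\ge2$, $\Lambda_0\ge48$ and $n\ge1$,*

$$\min\Big\{\frac1{16},\ \frac{L^{3/2}\Lambda_0}{2200\,n}\Big\}\ \le\ \mathcal R(n)\ \le\ \min\Big\{1,\ \frac{30L\sqrt{d(d+L)}\,\Lambda_0}{n}\Big\}.$$

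*The lower bound uses a model with two features and $M\le\log_2\Lambda_0$.*

For fixed $d$, the two sides agree up to a constant, jointly in $L$, $\Lambda_0$ and $n$. The guarantee for uniform sampling is as follows.

**Proposition 4.2.** *In any model, let $\mathcal S$ consist of $n$ independent draws from $P_*$. With probability at least $1-\delta$,*

$$\min\{1,\mathcal E(\hat\Theta_{\mathcal S})\}\le21L\sqrt{d\Lambda/(\delta n)}.$$

Uniform sampling thus reaches a small constant error with $O(dL^2\Lambda)$ sentences. In the worst case, the best selection needs $\Omega(L^{3/2}\Lambda)$. The ratio is $O(d\sqrt L)$, however large $\Lambda$ is.

### 4.1 Proof Sketch

Complete proofs are in Appendix C. For the lower bound, Lemma 3.2(c) shows that an accurate selection contains only $O(n/\Lambda_0)$ tokens that inform the second row. Each count $c_\ell$ is then an integer of size $O(n/(L\Lambda_0))$. The logarithm of a ratio of such integers is either zero or has absolute value $\Omega(L\Lambda_0/n)$. We place the true logit differences inside this gap.

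For the upper bound, we round a distribution to integer counts. This works for any finite collection $I$ of *examples*, where example $i$ has tokens $y_{i,j}$ and arbitrary features $x_{i,j}$ of norm at most one. For a distribution $Q$ on $I$, suppose that $\Sigma_Q=\sum_iQ_i\sum_jx_{i,j}x_{i,j}^\top$ is invertible. Let $\Theta_Q$ minimize the $Q$-average loss over $\mathcal B$, and put

$$\Lambda_Q=\max_{i\in I}\Big(\sum_j\|x_{i,j}\|_{\Sigma_Q^{-1}}\Big)^2,\qquad\mathcal E_Q(\Theta)=\max_{i\in I}\sum_j\|(\Theta-\Theta_Q)^\top x_{i,j}\|_2 .$$

**Lemma 4.3.** *For every $n\geq1$, there is a selection $\mathcal S$ of size $n$ that uses example $i$ either $\lfloor nQ_i\rfloor$ or $\lceil nQ_i\rceil$ times and satisfies*

$$\min\{1,\mathcal E_Q(\hat\Theta_{\mathcal S})\}\le30L\sqrt{d(d+L)}\,\Lambda_Q/n .$$

The choice $Q=P_*$ has $\Theta_Q=\Theta_*$ and gives the upper bound in Theorem 4.1. If $Q$ is instead uniform on a dataset of size $N\ge n$, the lemma gives a subset without repetitions whose fit is close to the full-data MLE. That construction does not use $\Theta_*$.

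### 4.2 Comparison with Fixed Features

The dependence on $\Lambda$ is caused by autoregression. Suppose instead that there are finitely many fixed feature sequences of length $M$, which together span $\mathbb R^d$. The selector may pair any of them with any string of tokens.

Let $\nu$ be a distribution on the feature sequences that maximizes $\log\det\Sigma_\nu$. First-order optimality gives $\sum_j\|x_j\|^2_{\Sigma_\nu^{-1}}\le d$ for every sequence, as in Kiefer & Wolfowitz (1960). Let $Q$ draw the features from $\nu$ and then the tokens from the softmax model with parameter $\Theta_*$. Then $\Theta_Q=\Theta_*$, and $\Lambda_Q\le Md$ by Cauchy–Schwarz.

Lemma 4.3 now gives truncated error at most $30MLd\sqrt{d(d+L)}/n$. So a polynomial budget always suffices with fixed features, while Theorem 3.1 requires an exponential one with autoregressive features.

## 5 Information Gain

For a distribution $Q$ on sentences, such as the empirical distribution of a selection, define the *information gain over uniform sampling* as

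$$\operatorname{gain}(Q)=\log\det\Sigma_Q-\log\det\Sigma .$$

Up to normalization and regularization, this is the objective of FisherSFT. Let $\rho(y)=\sum_j\|x(y_{<j})\|_{\Sigma^{-1}}^2$. Then $\rho\le\Lambda$ and $\mathbb E_*\rho=d$. The AM–GM inequality gives

$$\operatorname{gain}(Q)\le d\log(\mathbb E_Q\rho/d)\le d\log(\Lambda/d). \tag{5}$$

Some models attain this bound at no cost. Give the features $e_1,\dots,e_d$ to $d$ distinct prefixes of length $M-1$, and give zero to all other prefixes. Conditioning $P_*$ on these prefixes attains (5) and leaves the fit exact.

We show that extra features can always take away most of this gain. An *extension* of a model appends coordinates $z(h)$ to $x(h)$ and appends zero rows to $\Theta_*$. It does not change $P_*$. Call $Q$ *$\varepsilon$-accurate* if, in the extended model, some unconstrained minimizer of $\mathbb E_Q\psi_y$ has maximum prediction error at most $\varepsilon$. The distribution $P_*$ itself is always $0$-accurate.

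**Theorem 5.1.** *Take any model, any $\varepsilon\in(0,1/10]$, and any $f:[L]^M\to[0,1]$. There is an extension by $L-1$ coordinates in which every $\varepsilon$-accurate $Q$ satisfies*

$$\mathbb E_Qf\le4\,(\mathbb E_*f)^{1-8\varepsilon}.$$

*In the extension for $f=\rho/\Lambda$, every $\varepsilon$-accurate $Q$ satisfies*

$$\operatorname{gain}(Q)\le d\log4+8\varepsilon\,d\log(\Lambda/d),$$

*where the gain, $\rho$ and $\Lambda$ refer to the original features.*

The theorem applies to weighted selections as well. If $f$ is the indicator of an event of probability $\mu$, it shows that an accurate unweighted selection with even one sentence from that event has size at least $\mu^{-(1-8\varepsilon)}/4$.

We impose no norm bound on the extended features, because rescaling coordinates does not change unconstrained predictions. If all columns of $\Theta_*$ have norm below one, shrinking $x$ slightly and $z$ strongly restores the norm bounds of Section 2.

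The proof is in Appendix D. The new coordinates are the increments of a martingale, so their likelihood equations telescope, as in Lemma 3.2.

## 6 Conclusions

In autoregressive softmax models, choosing whole sentences for an unweighted likelihood fit cannot remove the worst-case dependence of the maximum prediction error on leverage. Two features suffice to force a budget of $\Omega(L^M)$. A general polynomial guarantee must therefore restrict the features or change the learner. For instance, real-valued sentence weights allow zero error with $d(d+L)$ sentences (Appendix C.2).

Our lower bounds concern the maximum error, and do not limit the average error or the performance on a particular corpus. The hard model uses features of exponentially varying size, and Theorem 5.1 needs many extra features when $L$ is large. We leave open the case $d=1$ and the factor $\sqrt{d(1+d/L)}$ between the two sides of Theorem 4.1.

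## A Related Works

**Selection for a fixed learner:** Hanneke et al. (2025) study the best subset for a given empirical risk minimizer, and use Carathéodory-type arguments for weighted selection. Borodow (2026) is the closest work to ours. It studies unweighted selection for least squares under a leverage bound, and surveys results showing that the worst-case loss does not decay without such a bound. It uses support reduction and rounding for upper bounds. In one lower bound, an extra label forces the selector to keep the population proportions, a role similar to that of our first feature.

Those lower bounds restrict the selector to a dataset with adversarial labels. Section 4.2 shows that, with fixed features, the leverage barrier disappears once all labels are available. Our results show that autoregression brings it back.

**Teaching:** Ma et al. (2018) and Barak-Pelleg & Berend (2026) show that a selector who knows the parameter can far outperform random sampling. Our lower bounds hold against such a selector. Inane et al. (2026) prove a different limitation, in which a good subset exists but cannot be identified. Ayed & Hayou (2023) give limitations of score-based rules, whereas we allow every rule.

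**Label-dependent sampling:** Fithian & Hastie (2014) and Wang & Kim (2020) correct selection bias by changing the estimator. We keep the estimator fixed, as in standard SFT.

**Techniques:** Combination locks are standard hard instances in reinforcement learning (Koenig & Simmons, 1993). There the difficulty is finding the rare path, which our selector already knows. Our upper bound adapts known tools: vertex rounding (Beck & Fiala, 1981), pipage rounding (Ageev & Sviridenko, 2004), and the use of discrepancy for $1/n$ coreset rates (Karnin & Liberty, 2019). The majorant in Appendix D is the iteration of Rubio de Francia (1984).

## B Gradient and Hessian of the Loss

Consider one token $y$ with feature $x$, and let $p=\operatorname{softmax}(\Theta^\top x)$. The gradient of $-\log p_y$ is $x(p-e_y)^\top$, and each of its rows sums to zero.

The second derivative in direction $\Delta$ is $b^\top(\operatorname{diag}(p)-pp^\top)b$, where $b=\Delta^\top x$. For $\Theta\in\mathcal B$ and $\|x\|_2\le1$, all logits lie in $[-1,1]$, so $p_\ell\ge1/(e^2L)$. If $\Delta\mathbf 1=0$, then $b\perp\mathbf 1$ and

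$$b^\top(\operatorname{diag}(p)-pp^\top)b=\min_{t\in\mathbb R}\sum_\ell p_\ell(b_\ell-t)^2\ \ge\ \frac{\|\Delta^\top x\|_2^2}{e^2L}. \tag{6}$$

## C Proof of Error Bound

### C.1 Stability of the Fit

In the setting of Lemma 4.3, let $\tilde x_{i,j}=\Sigma_Q^{-1/2}x_{i,j}$ and

$$A_i=\sum_j\tilde x_{i,j}\tilde x_{i,j}^\top,\qquad g_i=\sum_j\tilde x_{i,j}\big(\operatorname{softmax}(\Theta_Q^\top x_{i,j})-e_{y_{i,j}}\big)^\top .$$

Then $\sum_iQ_iA_i=I_d$, $\|A_i\|_F\le\operatorname{tr}A_i\le\Lambda_Q$, and $\|g_i\|_F\le\sqrt{2\Lambda_Q}$. Write $\psi_i$ for the loss of example $i$.

**Lemma C.1.** *Let the weights $\omega_i\ge0$ satisfy $\sum_i\omega_iA_i\succeq\frac n2I_d$, and let $\hat\Theta$ minimize $\Psi=\sum_i\omega_i\psi_i$ over $\mathcal B$. Then*

$$\mathcal E_Q(\hat\Theta)\le\frac{2e^2L\sqrt{\Lambda_Q}}n\,\Big\|\sum_i(\omega_i-nQ_i)g_i\Big\|_F .$$

*Proof.* Let $\Delta=\hat\Theta-\Theta_Q$ and $\tilde\Delta=\Sigma_Q^{1/2}\Delta$, so that $\Delta^\top x_{i,j}=\tilde\Delta^\top\tilde x_{i,j}$. Integrating (6) along the segment from $\Theta_Q$ to $\hat\Theta$ gives

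$$\frac n{2e^2L}\|\tilde\Delta\|_F^2\le\langle\nabla\Psi(\hat\Theta)-\nabla\Psi(\Theta_Q),\Delta\rangle .$$

Optimality of $\hat\Theta$ gives $\langle\nabla\Psi(\hat\Theta),\Delta\rangle\le0$. Optimality of $\Theta_Q$ gives $\sum_iQ_i\langle g_i,\tilde\Delta\rangle\ge0$. The right side is therefore at most $-\langle\sum_i(\omega_i-nQ_i)g_i,\tilde\Delta\rangle$. Apply Cauchy–Schwarz and $\mathcal E_Q(\hat\Theta)\le\sqrt{\Lambda_Q}\|\tilde\Delta\|_F$. $\blacksquare$

### C.2 Proof of Lemma 4.3

Let $K=d(d+L)$. We may assume $n\ge30L\sqrt K\Lambda_Q$, since otherwise any rounding with total $n$ satisfies the claim. Define

$$\phi_i=\big(A_i/\Lambda_Q,\ g_i/\sqrt{2\Lambda_Q}\big),\qquad D(\omega)=\sum_i(\omega_i-nQ_i)\phi_i .$$

Then $\|\phi_i\|^2\le2$. Consider the polytope given by

$$\lfloor nQ_i\rfloor\le\omega_i\le\lceil nQ_i\rceil,\qquad\sum_i\omega_i=n,\qquad D(\omega)=0 .$$

It contains $nQ$. Since $A_i$ is symmetric and $g_i\mathbf 1=0$, there are at most $1+d(d+1)/2+d(L-1)\le K$ independent equations. A vertex therefore has at most $K$ fractional coordinates.

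Start from a vertex. The total is an integer, so if one coordinate is fractional, then two are, say $i$ and $i'$. The steps $t$ for which $\omega+t(e_i-e_{i'})$ satisfies the box constraints form an interval $[-b,a]$, with $a,b>0$ and $a+b\le1$. Either endpoint makes another coordinate integral.

A mean-zero random choice between the endpoints has variance $ab\le1/4$. It increases $\|D\|^2$ in expectation by $ab\|\phi_i-\phi_{i'}\|^2\le2$. We take an endpoint at which the increase is at most $2$.

After at most $K$ such steps, $\omega$ is integral and $\|D(\omega)\|^2\le2K$. Hence

$$\Big\|\sum_i\omega_iA_i-nI_d\Big\|_F\le\Lambda_Q\sqrt{2K}\le\frac n2,\qquad\Big\|\sum_i(\omega_i-nQ_i)g_i\Big\|_F\le2\sqrt{K\Lambda_Q}.$$

Lemma C.1 gives error at most $4e^2L\sqrt K\Lambda_Q/n$, and $4e^2<30$. $\blacksquare$

If real weights are allowed, take a vertex of $\{\omega\ge0:\sum_i\omega_i=n,\ D(\omega)=0\}$ instead. It has at most $K$ nonzero entries, and Lemma C.1 gives zero error. This is the usual Carathéodory argument.

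### C.3 Proof of Theorem 4.1

For the upper bound, apply Lemma 4.3 with $I=[L]^M$ and $Q=P_*$. The expected gradient vanishes at $\Theta_*$, so $\Theta_Q=\Theta_*$ by (6). Also $\Lambda_Q=\Lambda\le\Lambda_0$.

For the lower bound, use the construction of Section 3.1 with $r=1$ and $|G|=\lfloor L/2\rfloor$, so that $\beta\in[1/3,1/2]$. Let $m$ be the largest integer with $16\beta^{-m}\le\Lambda_0$. Then $m\ge1$, $\beta^m\le48/\Lambda_0$, and $M=m+1\le\log_2\Lambda_0$. Set

$$C_0=\frac{432\,n}{L\Lambda_0},\qquad\tau=\min\Big\{\frac12,\ \frac1{4C_0}\Big\}.$$

The matrix $\Sigma$ is diagonal, with $\Sigma_{11}\ge\beta^{m-1}$ and $\Sigma_{22}=\beta^m$. By (3), $\Lambda\le(3+1)^2\beta^{-m}\le\Lambda_0$, so the model is admissible.

Let $|\mathcal S|\le n$, and suppose that $\mathcal E(\hat\Theta_{\mathcal S})<1/16$. We claim that

$$w_{2i-1}-w_{2i}\notin(0,4\tau)\qquad\text{for all }1\le i\le\lfloor L/2\rfloor. \tag{7}$$

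If $T=0$, this holds because $w=0$. Suppose that $T>0$. Lemma 3.2(c) gives $T\le\frac92\beta^mn\le216n/\Lambda_0$. The entries of $w$ sum to zero, so $\sum_\ell e^{w_\ell}\ge L$. They are also at most $9/16$, so $\operatorname{softmax}(w)_\ell\le2/L$.

By Lemma 3.2(b), each $c_\ell$ is then a positive integer at most $C_0$, and $w_\ell-w_{\ell'}=\log(c_\ell/c_{\ell'})$. If this difference is positive, it is at least

$$\log\frac{c_\ell}{c_\ell-1}\ge\frac1{c_\ell}\ge\frac1{C_0}\ge4\tau .$$

This proves (7).

The true difference in each pair is $2\tau$. By (7), each pair contributes at least $2\tau^2$ to $\|w-\tau v\|_2^2$. Therefore

$$\mathcal E(\hat\Theta_{\mathcal S})\ge\|w-\tau v\|_2\ge\tau\sqrt{2L/3}.$$

The value $\tau=1/2$ would contradict $\mathcal E(\hat\Theta_{\mathcal S})<1/16$. So $\tau=L\Lambda_0/(1728n)$, and the error is at least $L^{3/2}\Lambda_0/(2200n)$. $\blacksquare$

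### C.4 Proof of Proposition 4.2

Take $Q=P_*$. We may assume that the claimed bound is below one, which implies $n\ge8d\Lambda/\delta$.

The summands of $g_y$ are martingale differences, and $\mathbb E\|p-e_\ell\|_2^2\le1$ when $\ell\sim p$. Thus $\mathbb E_*g_y=0$ and $\mathbb E_*\|g_y\|_F^2\le\mathbb E_*\operatorname{tr}A_y=d$. Also $\mathbb E_*\|A_y\|_F^2\le\Lambda d$. Markov's inequality for the squared norms gives

$$\Pr\Big(\Big\|\sum_{y\in\mathcal S}A_y-nI_d\Big\|_F>\frac n2\Big)\le\frac{4d\Lambda}n\le\frac\delta2,\qquad\Pr\Big(\Big\|\sum_{y\in\mathcal S}g_y\Big\|_F^2>\frac{2nd}\delta\Big)\le\frac\delta2 .$$

Outside these events, apply Lemma C.1 and use $2\sqrt2e^2<21$. $\blacksquare$

## D Proof of Theorem 5.1

**A majorant of $f$.** For a nonnegative function $g$ of the sentence, let

$$(\mathcal Mg)(y)=\max_{0\le j\le M}\mathbb E_*[g\mid y_1,\dots,y_j].$$

Doob's maximal inequality states that $\|\mathcal Mg\|_s\le\frac s{s-1}\|g\|_s$ in $L^s(P_*)$ for $s>1$. Take $s=1/(1-8\varepsilon)$, so that the constant is $1/(8\varepsilon)$. Define

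$$F=\sum_{i\ge0}(4\varepsilon)^i\mathcal M^if,\qquad V(h)=\mathbb E_*[F\mid y\text{ begins with }h].$$

The series converges because $0\le\mathcal M^if\le1$. Clearly $F\ge f$. By Doob's inequality and $f\le1$,

$$\mathbb E_*F\le\|F\|_s\le2\|f\|_s\le2(\mathbb E_*f)^{1-8\varepsilon}. \tag{8}$$

Since $\mathcal M$ is sublinear, $\mathcal MF\le F/(4\varepsilon)$. In particular,

$$V(y_{<j})\le\frac{F(y)}{4\varepsilon}\qquad\text{for all }y\text{ and }j. \tag{9}$$

**The extension.** Write $h\ell$ for the prefix $h$ followed by token $\ell$. Append the coordinates

$$z_\ell(h)=V(h\ell)-V(hL),\qquad\ell=1,\dots,L-1 .$$

Let $Q$ be $\varepsilon$-accurate, and let $\hat p$ and $p_*$ be the fitted and true next-token distributions. The derivative of the loss with respect to the weight from $z_\ell$ to token $\ell$ vanishes. Sum these $L-1$ equations. Since the residuals at each position sum to zero, the terms $V(hL)$ cancel, and

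$$\mathbb E_Q\sum_{j=1}^M\Big(V(y_{<j}\,y_j)-\sum_{\ell=1}^L\hat p(\ell\mid y_{<j})V(y_{<j}\,\ell)\Big)=0. \tag{10}$$

**Telescoping.** Let $\varepsilon(h)$ be the Euclidean norm of the logit error at prefix $h$. Accuracy means that $\sum_j\varepsilon(y_{<j})\le\varepsilon$ for every $y$. Two entries of the logit error differ by at most $\sqrt2\,\varepsilon(h)$. Since $\varepsilon(h)\le1/10$,

$$\hat p(\ell\mid h)\le e^{\sqrt2\,\varepsilon(h)}p_*(\ell\mid h)\le(1+2\varepsilon(h))\,p_*(\ell\mid h).$$

As $V\ge0$, this gives $\sum_\ell\hat p(\ell\mid h)V(h\ell)\le(1+2\varepsilon(h))V(h)$. Substitute into (10). The increments of $V$ along $y$ sum to $F(y)-\mathbb E_*F$, so (9) yields

$$\mathbb E_QF-\mathbb E_*F\le\mathbb E_Q\sum_{j=1}^M2\varepsilon(y_{<j})V(y_{<j})\le\frac12\,\mathbb E_QF .$$

Together with (8), we obtain $\mathbb E_Qf\le\mathbb E_QF\le2\,\mathbb E_*F\le4(\mathbb E_*f)^{1-8\varepsilon}$.

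For $f=\rho/\Lambda$ we have $\mathbb E_*f=d/\Lambda$, so $\mathbb E_Q\rho\le4d(\Lambda/d)^{8\varepsilon}$. The bound on the gain follows from (5). $\blacksquare$
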